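\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}[2]{D(#1 \,\|\, #2)}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Dbar}{\bar D_0}

\title{Power Priors Are Optimal to Within One Bit\\
among All Methods of Historical Borrowing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The power prior is one of many ways to borrow historical data, and
its optimality theory has mostly concerned how to tune it. This paper
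compares it with all possible methods, under the long-run predictive
log-loss, when the law of the historical data may be anywhere within
a Kullback--Leibler distance of the model. For every method, there is
a power prior with a random exponent whose worst-case risk is at most
$\ln 2+\epsilon$ nats larger, simultaneously at every level of
heterogeneity and almost every parameter value. The result holds in
any identifiable model with a positive likelihood, at any historical
sample size, with no smoothness or dimension assumptions. The
constant $\ln 2$ is sharp. A guarantee that is linear in the
heterogeneity is matched by a single exponent, with arbitrarily small
loss, and this exponent obeys an exact harmonic law. For normal data,
the ordinary normalized power prior comes within $1.2$ nats of any
method, at all sample sizes and in all dimensions, and the price of
not knowing the heterogeneity is determined up to an absolute
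constant.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A \emph{power prior}~\cite{IC00} turns an earlier study into a prior
for a new one by tempering its likelihood. If $x$ is the historical
dataset, of size $N_0$, and $L(\theta\mid x)$ is its likelihood, the
prior is
\begin{equation}
\label{eq:pp}
\pi(d\theta\mid x,a_0)\;\propto\;L(\theta\mid x)^{a_0}\,\pi_0(d\theta),
\qquad a_0\in[0,1].
\end{equation}
When the heterogeneity between the studies is unknown, the exponent
is made random. This is done either jointly with $\theta$~\cite{IC00}
or after normalizing~\eqref{eq:pp} for each exponent, which gives the
\emph{normalized power prior}~\cite{Duan06,Neu09}. These priors
compete with commensurate priors~\cite{Hobbs11}, robust
mixtures~\cite{Schmidli14}, empirical Bayes
exponents~\cite{Gravestock17}, test-then-pool rules~\cite{Viele14},
and many later proposals. The competitors are usually ranked by
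simulation.

Theory has said little about this competition. Ibrahim, Chen, and
Sinha~\cite{ICS03} showed that the power posterior minimizes a
weighted sum of two divergences, and Ye et al.~\cite{Ye22} extended
this to the normalized version. Both criteria already contain the
exponent. Shen et al.~\cite{Shen} optimize over beta hyperpriors.
Reznik~\cite{Reznik26} introduced a criterion that is external to the
construction, the predictive log-loss. For a regular model of
dimension $d$ and a known divergence $\Dbar$ per observation, he
found that the best effective sample size $E=a_0N_0$ satisfies
\begin{equation}
\label{eq:reznik}
\frac1E=\frac1{N_0}+\frac{2\Dbar}{d}.
\end{equation}
He left open the case of unknown heterogeneity, and models with
censoring, random designs, or hierarchical structure. A companion
paper~\cite{Reznik26b} handles unknown heterogeneity for multinomial
data by mixing over a grid of exponents, at a cost of about
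$\ln\ln N_0$ nats. All of these results choose among power priors. They do
not say how much is lost by using a power prior in the first place.

This paper shows that the loss is at most one bit. A borrowing method
is described by its \emph{risk profile}: its worst-case long-run
predictive risk, as a function of the current parameter and of the
divergence between the true and the assumed law of the historical
data. Every profile that any method achieves is achieved, to within
$\ln2+\epsilon$ nats, by a prior of the form
\begin{equation}
\label{eq:cpp}
\pi(d\theta,da\mid x)
=\Bigl(\frac{L(\theta\mid x)}{c(x)}\Bigr)^{a}\,\nu(d\theta,da),
\qquad a\in[0,1].
\end{equation}
Here $\nu$ is fixed before any data are seen, and $c(x)$ is the number
that makes the total mass one. No smaller constant is possible
(Theorem~\ref{thm:main}). The competing method need not be Bayesian,
and it may retune itself as the current data arrive. The model may be
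singular, censored, dependent, or nonparametric.

The proof has two main steps. First, any method can be replaced by a
prior whose log-density is a \emph{convex} function of the historical
log-likelihood, with slopes in $[0,1]$. Such a density is an upper
envelope of powers of the likelihood. Second, an envelope of powers
can be replaced by a sum of powers at the cost of a factor two. That
factor is the one bit.

Three further results make the theorem more specific. A guarantee
that grows by $S$ nats per unit of $\Dbar$ is matched by the single
exponent with $1/E=1/N_0+1/S$, in every model
(Theorem~\ref{thm:fixed}). A version of the one-bit bound holds when
the heterogeneity is restricted to a shift of the parameter, as
in~\cite{Reznik26} (Theorem~\ref{thm:shift}). For normal data the
analysis is nonasymptotic, the normalized power prior suffices, and
a $\ln\ln$ cost of adaptation is shown to be unavoidable
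(Theorem~\ref{thm:normal}).

Several ingredients come from other fields. The duality between
divergence balls and exponential moments is standard in robust
decision theory~\cite{HS01,AJ12,WH16}. That one exponential moment of
the log-loss is minimized by a tempered distribution goes back to
Campbell~\cite{Campbell65}; see~\cite{Liao19} for the posterior form.
Theorem~\ref{thm:fixed} is a complete-class version of this fact.
Miller and Dunson~\cite{MD19} obtained an exponent of the same
harmonic form as an approximation to a coarsened posterior.
Approximation of log-convex functions by positive sums of powers, up
to a constant factor, appears in~\cite{EK56}. The proof of the factor
two below adapts the arguments of Kishi~\cite{Kishi63} and
Ugaheri~\cite{Ugaheri50} in potential theory. To our knowledge, the
simultaneous domination at all levels of heterogeneity, and its sharp
constant, are new.

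Section~\ref{sec:setup} defines risk profiles.
Section~\ref{sec:main} gives the main theorem and the harmonic law.
Section~\ref{sec:shift} treats parameter shifts, and
Section~\ref{sec:normal} treats normal data.
Section~\ref{sec:discussion} discusses the scope of the results. The
longer proofs are in the appendices.

\section{Setting, Borrowing Methods, and Risk Profiles}
\label{sec:setup}

All spaces are standard Borel, and all kernels are measurable. The
parameter space $\Theta$ carries a reference probability $\pi_0$. The
whole historical dataset is denoted by $x$. If the two studies are
compatible, $x$ has law $P_\theta$, and $\E_\theta$ denotes
expectation under this law. The current observations
$y_1,y_2,\dots$ are independent of $x$, and the first $N$ of them have
law $F^N_\theta$. The two studies may have different designs and
different types of data. Without borrowing, the predictive
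distribution and its risk are
\[
M^N=\int F^N_\theta\,\pi_0(d\theta),
\qquad
R^0_N(\theta)=\KL{F^N_\theta}{M^N}.
\]
Sections~\ref{sec:main} and~\ref{sec:shift} use three conditions.
\begin{itemize}
\item[(C.1)] \emph{Positive likelihood.} $P_\theta$ has a jointly
measurable density $L(\theta\mid x)\in(0,\infty)$ with respect to a
fixed measure $\mu$, which may be taken to be a probability.
\item[(C.2)] \emph{Identifiability.} There is a measurable function of
$(y_1,y_2,\dots)$ that equals $\theta$ almost surely under each
$\theta$. For i.i.d.\ data this is ordinary
identifiability~\cite{Doob49}.
\item[(C.3)] \emph{Finite baseline.} $R^0_N(\theta)<\infty$ for all
$N$ and almost every $\theta$.
\end{itemize}
``Almost every'' refers to $\pi_0$ for $\theta$ and to $\mu$ for $x$.

A \emph{method} is any sequence $Q$ of predictive distributions
$Q_N(\cdot\mid x)$ for $(y_1,\dots,y_N)$. Every sequential prediction
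rule defines a method, by multiplying its one-step predictions. A
prior $\pi(\cdot\mid x)$ defines the method
$\int F^N_\theta\,\pi(d\theta\mid x)$. If the historical data actually
have law $P$, the predictive risk of~\cite{Reznik26} is
\[
R_N(Q;\theta,P)=\E_{x\sim P}\,\KL{F^N_\theta}{Q_N(\cdot\mid x)}.
\]

The heterogeneity is $\KL{P}{P_\theta}$. When $P=P_{\theta_0}$ is a
parameter shift, this is the quantity $N_0\Dbar$
of~\cite{Reznik26}. Other choices of $P$ describe selection bias,
overdispersion, or unmodeled dependence in the historical study. The
\emph{risk profile} of $Q$ is
\begin{equation}
\label{eq:profile}
\cR_Q(\theta,\Delta)
=\limsup_{N\to\infty}\ \sup_{P:\,\KL{P}{P_\theta}\le\Delta}
\bigl[R_N(Q;\theta,P)-R^0_N(\theta)\bigr],
\qquad \Delta>0.
\end{equation}
It counts the total nats lost, or gained if negative, relative to not
borrowing. The historical sample stays fixed in this limit. The
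baseline $R_N^0$ is the same for all methods, and the method is not
told~$\Delta$.

A \emph{calibrated power prior} is the $\theta$-marginal
of~\eqref{eq:cpp}, where $\nu$ is a $\sigma$-finite measure on
$\Theta\times[0,1]$ and $c(x)>0$ makes~\eqref{eq:cpp} a probability
for almost every $x$. Unless $\nu$ is carried by $a=0$, the mass is
strictly decreasing in $c$, so $\nu$ determines $c(x)$. If $\nu$ is
carried by one exponent, this is~\eqref{eq:pp} with a general, possibly
improper, initial prior. For a normal mean, the normalized power prior
with flat initial prior is also of this form, with
$c(x)=\max_\theta L(\theta\mid x)$.

\section{The One-Bit Theorem}
\label{sec:main}

\begin{theorem}
\label{thm:main}
Assume (C.1)--(C.3). For every method $Q$ and every $\epsilon>0$,
there is a calibrated power prior whose method $Q'$ satisfies
\begin{equation}
\label{eq:main}
\cR_{Q'}(\theta,\Delta)\le\cR_Q(\theta,\Delta)+\ln2+\epsilon
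\qquad\text{for almost every $\theta$ and all $\Delta>0$.}
\end{equation}
The statement becomes false, already for finite models, if $\ln2$ is
replaced by a smaller constant.
\end{theorem}

In the language of Wald~\cite{Wald50}, calibrated power priors form a
complete class up to one bit. The bit is paid once, over the whole
sequence of current observations. It does not depend on the
dimension, on $N_0$, or on the range of heterogeneities considered.

The proof rests on three lemmas. The first replaces methods by
functions of $(\theta,x)$, and profiles by negative moments. For a
positive function $g(\theta,x)$, put
\[
\cE_g(\theta,\Delta)
=\inf_{\rho>0}\frac{\Delta+\ln\E_\theta\,g(\theta,x)^{-\rho}}{\rho}.
\]
The Donsker--Varadhan inequality gives
\begin{equation}
\label{eq:dv}
\E_P[-\ln g(\theta,x)]\le\cE_g(\theta,\Delta)
\qquad\text{whenever }\KL{P}{P_\theta}\le\Delta.
\end{equation}

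\begin{lemma}[Reduction]
\label{lem:reduce}
Let $\eta>0$. The following inequalities between profiles hold for
almost every $\theta$ and all $\Delta>0$.
\begin{itemize}
\item[(a)] For every method $Q$ there is a measurable $f\ge\eta$ with
$\int f\,d\pi_0\le1+\eta$ for almost every $x$, and with
$\cE_f\le\cR_Q$.
\item[(b)] If a prior has density $g\ge\eta$ with respect to $\pi_0$,
its method $Q'$ has $\cR_{Q'}\le\cE_g$.
\end{itemize}
\end{lemma}

Say that a measurable function $g>0$ has \emph{envelope form} if there
is a measurable $c(x)>0$ such that, for almost every $\theta$,
\begin{equation}
\label{eq:shape}
\ln g(\theta,x)=h_\theta\Bigl(\ln\frac{L(\theta\mid x)}{c(x)}\Bigr)
\qquad\text{for almost every }x,
\end{equation}
where $h_\theta:\mathbb R\to\mathbb R$ is convex with slopes in
$[0,1]$. The second lemma shows that this form can always be imposed.

\begin{lemma}[Shape]
\label{lem:shape}
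Let $f\ge\eta>0$ satisfy $\int f\,d\pi_0\le t_0<t$ for almost every
$x$, and let $\Gamma\subset(0,\infty)$ be nonempty and countable. There
is a $g$ of envelope form with $\int g\,d\pi_0<t$ for almost every
$x$, and
\begin{equation}
\label{eq:moments}
\E_\theta\,g^{-\rho}\le\E_\theta\,f^{-\rho}
\qquad\text{for all $\rho\in\Gamma$ and almost every $\theta$.}
\end{equation}
If $\Gamma=\{\rho\}$, then $h_\theta$ can be taken affine with slope
$1/(1+\rho)$.
\end{lemma}

The third lemma passes from envelopes to mixtures.

\begin{lemma}[Factor two]
\label{lem:two}
\begin{itemize}
\item[(a)] If $h:\mathbb R\to\mathbb R$ is convex with slopes in
$[0,1]$, there is a finite measure $\nu$ on $[0,1]$ with
\[
e^{h(u)}\le\int e^{au}\,\nu(da)\le2e^{h(u)}
\qquad\text{for all }u\in\mathbb R.
\]
\item[(b)] If $g$ has envelope form and $\int g\,d\pi_0\le t$ for
almost every $x$, then for every $\eta>0$ some calibrated power prior
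has density at least $(g+\eta)/(2t+\eta)$ with respect to $\pi_0$,
almost everywhere.
\end{itemize}
\end{lemma}

The lemmas are proved in
Appendices~\ref{app:reduce}--\ref{app:two}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $f$ from Lemma~\ref{lem:reduce}(a). Apply Lemma~\ref{lem:shape}
with $t=1+2\eta$ and with $\Gamma$ the positive rationals. Since
$f\ge\eta$, the moment $\E_\theta f^{-\rho}$ is continuous in $\rho$,
so~\eqref{eq:moments} gives $\cE_g\le\cE_f$. Lemma~\ref{lem:two}(b)
supplies a calibrated power prior with density at least
$(g+\eta)/(2+5\eta)$. By Lemma~\ref{lem:reduce}(b),
\[
\cR_{Q'}\le\cE_g+\ln(2+5\eta)\le\cR_Q+\ln(2+5\eta).
\]
Choosing $\eta$ small gives~\eqref{eq:main}. Sharpness is proved in
Appendix~\ref{app:sharp}.
\end{proof}

\begin{remark}[How to normalize]
Form~\eqref{eq:cpp} is the original joint power prior of~\cite{IC00},
with a particular scaling of the likelihood. The joint prior was
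criticized because it changes when the likelihood is multiplied by a
constant~\cite{Duan06,Neu09}, and the accepted repair normalizes each
exponent separately. The proof produces a different repair: rescale
the likelihood until the joint prior has mass one. Any factor
depending on $x$ is then absorbed by $c(x)$, so the likelihood
principle is respected. In the proof, $c(x)$ arises as the Lagrange
multiplier of the constraint on the mass of the prior.
\end{remark}

The bit is needed only to mix exponents. If the guarantee to be
matched is linear in the heterogeneity, one exponent suffices. Call
$(1-\eta)\pi(\cdot\mid x)+\eta\pi_0$ the \emph{$\eta$-robustification}
of a prior $\pi(\cdot\mid x)$.

\begin{theorem}[Exact harmonic law]
\label{thm:fixed}
Assume (C.1)--(C.3), and let $S>0$. Suppose that some method satisfies
\begin{equation}
\label{eq:linear}
\cR_Q(\theta,N_0\Dbar)\le A(\theta)+S\Dbar
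\qquad\text{for almost every $\theta$ and all $\Dbar>0$.}
\end{equation}
Then, for every $\eta\in(0,1)$, the same bound holds with
$A(\theta)+\ln\frac{1+2\eta}{1-\eta}$ in place of $A(\theta)$ for the
$\eta$-robustification of a power prior with a suitable initial prior
and the fixed exponent $a_0=S/(S+N_0)$. Its effective sample size
$E=a_0N_0$ satisfies
\begin{equation}
\label{eq:harmonic}
\frac1E=\frac1{N_0}+\frac1S .
\end{equation}
\end{theorem}

\begin{proof}
Let $\rho=N_0/S$, and take $f$ from Lemma~\ref{lem:reduce}(a).
Apply~\eqref{eq:dv} to the law $P\propto f^{-\rho}P_\theta$, and let
$\Delta$ decrease to $\KL{P}{P_\theta}$. This gives
\[
\rho^{-1}\ln\E_\theta f^{-\rho}
=\E_P[-\ln f]-\rho^{-1}\KL{P}{P_\theta}\le A(\theta).
\]
Lemma~\ref{lem:shape}, with $\Gamma=\{\rho\}$ and $t=1+2\eta$, gives
$g=b(\theta)(L/c)^{a_0}$ with the same moment bound and with
$a_0=1/(1+\rho)$. Normalizing $g$ for each $x$ yields the power prior
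with initial prior $b\,\pi_0$. Its robustification has density at
least $\eta+(1-\eta)g/t$. Lemma~\ref{lem:reduce}(b) finishes the
proof.
\end{proof}

Let $V(\Dbar)$ be the infimum of $A+S\Dbar$ over all constants $A$ and
$S>0$ for which some method satisfies~\eqref{eq:linear}. This concave
function is the minimax value, over all methods, of the concave
majorant of the worst-case profile. The majorant is the relevant
criterion when the heterogeneity is random and only its mean is known.

\begin{corollary}[The minimax exponent]
\label{cor:slope}
If $V$ is finite and has a supergradient $S>0$ at $\Dbar$, then
robustified power priors with the exponent~\eqref{eq:harmonic} come
arbitrarily close to $V(\Dbar)$.
\end{corollary}

\begin{proof}
Let $A_*(S)$ be the infimum of the feasible constants $A$. It is
finite and nonincreasing. It is convex, because methods can be mixed
and the risk is convex in the method. Let $-D_1\le0$ be a subgradient
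of $A_*$ at $S$. For every $D>D_1$,
\[
A_*(S)+SD_1\le V(D)\le V(\Dbar)+S(D-\Dbar).
\]
Letting $D\downarrow D_1$ gives $A_*(S)+S\Dbar\le V(\Dbar)$. Now apply
Theorem~\ref{thm:fixed}.
\end{proof}

The harmonic structure of~\eqref{eq:reznik} therefore owes nothing to
a Laplace approximation. In a general model, the role of $d/(2\Dbar)$
is taken by the slope of the minimax risk.

\section{Heterogeneity Restricted to Parameter Shifts}
\label{sec:shift}

A method might do well against parameter shifts and badly against the
other laws allowed in~\eqref{eq:profile}. Theorem~\ref{thm:main} would
then say little about it. In exponential families such methods can be
matched as well.

Let $\cP$ be a class of historical laws dominated by $\mu$. Assume
that for each $x$ it contains a fitted law $\hat P_x$ with
\begin{equation}
\label{eq:fit}
\KL{\hat P_x}{P_\theta}=\ln\frac{\hat L(x)}{L(\theta\mid x)}
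\qquad\text{for all }\theta,
\end{equation}
where $\hat L$ is measurable. In a full exponential family whose
maximum likelihood estimate always exists, this holds with $\hat L$
the maximized likelihood. For multinomial data it holds with $\cP$ the
i.i.d.\ laws and $\hat P_x$ given by the empirical frequencies. Write
\[
\omega(P)=\E_P\ln\frac{\hat L(x)}{(dP/d\mu)(x)}
\]
for the Wilks excess. It tends to $d/2$ in regular models. For
multinomial data on $d+1$ symbols it is at most $d$, by the
$\chi^2$ bound on the divergence.

\begin{theorem}
\label{thm:shift}
Assume (C.1)--(C.3) and~\eqref{eq:fit}. Let $B(\theta,\Delta)$ be
finite, measurable in $\theta$, and concave in $\Delta\ge0$ with slopes
in $[0,1]$. Suppose that some method satisfies, for almost every
$\theta$ and all $P\in\cP$,
\[
\limsup_N\,[R_N(Q;\theta,P)-R_N^0(\theta)]
\le B\bigl(\theta,\KL{P}{P_\theta}\bigr).
\]
Then for every $\epsilon>0$ there is a calibrated power prior such
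that, for almost every $\theta$ and all $P\in\cP$ with
$\KL{P}{P_\theta}$ and $\omega(P)$ finite,
\[
\limsup_N\,[R_N(Q';\theta,P)-R_N^0(\theta)]
\le B\bigl(\theta,\KL{P}{P_\theta}+\omega(P)\bigr)+\ln2+\epsilon.
\]
\end{theorem}

The proof is in Appendix~\ref{app:shift}. The condition on the slopes
says that the guarantee degrades no faster than the risk of full
pooling. It is met by the shape $\frac d2\ln(1+2\Delta/d)$ of the
optimal risk in~\cite{Reznik26}. By concavity, the extra cost is at
most $\omega(P)$ times the slope of $B$. This is the analogue of the
noise term $a_0d/2$ in that paper. The prior is again a single one for
all levels of heterogeneity.

\section{Exact Analysis for the Normal Family}
\label{sec:normal}

For normal data the limit in $N$ can be removed, and the normalized
power prior can be used in its usual form. Let the two studies report
estimates $x$ and $y$ in $\mathbb R^d$, scaled so that
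\[
P_\theta=\cN(\theta,I),\qquad
y\sim\cN(\theta,\sigma^2I),\qquad \sigma^2=N_0/N.
\]
This covers linear models with known variance and proportional
designs. For a predictive distribution $Q(dy\mid x)$ and
$\Delta\ge0$, let
\[
W_Q(\Delta)=\sup_\theta\ \sup_{P:\,\KL{P}{P_\theta}\le\Delta}
R_N(Q;\theta,P),
\qquad
W^*(\Delta)=\inf_Q W_Q(\Delta).
\]
Let $v(\Delta)\ge1$ solve $\frac d2(v-1-\ln v)=\Delta$. Power priors in
this section have a flat initial prior.

\begin{theorem}
\label{thm:normal}
The following hold for all $d$, $N_0$, and $N$.
\begin{itemize}
\item[(a)] $W^*(\Delta)=\frac d2\ln(1+Nv(\Delta)/N_0)$. It is attained
by the power prior with exponent $1/v(\Delta)$, which does not depend
on $N$.
\item[(b)] For every $Q$ there is a normalized power prior $Q'$ with
\[
W_{Q'}(\Delta)\le W_Q(\Delta)+\frac12+\frac12\ln\Bigl(2+\frac2d\Bigr)
\qquad\text{for all }\Delta\ge0.
\]
The added constant is less than $1.2$.
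\item[(c)] Let
$\Lambda=\ln\frac{v(\Delta_{\max})+\sigma^2}{1+\sigma^2}$. The price of
not knowing the heterogeneity,
\[
\Pi=\inf_Q\ \sup_{0\le\Delta\le\Delta_{\max}}
[W_Q(\Delta)-W^*(\Delta)],
\]
satisfies
\[
\ln(1+\sqrt d\,\Lambda)-2.4\le\Pi\le\ln(1+\sqrt d\,\Lambda)+0.25.
\]
The upper bound is attained by the normalized power prior that makes
$\ln(1/E+1/N)$ uniform on a grid of spacing $1/\sqrt d$.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:normal}. The least favorable law in
part~(a) is a normal with inflated variance, as in robust least
squares~\cite{LN04}. With $\Delta=N_0\Dbar$, the minimax effective
sample size satisfies
\[
\frac1E=\frac1{N_0}+\frac{2\Dbar}{d}+\frac{\ln v}{N_0}.
\]
This is~\eqref{eq:reznik} with one more term, which pays for the
larger set of historical laws. For $2\Delta/d=1$, $10$, and $100$, the
minimax exponents are $0.318$, $0.0735$, and $0.00946$, against $0.5$,
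$0.0909$, and $0.00990$ from~\eqref{eq:reznik}.

The hyperprior in part~(b) is computed from the competing method. It
is a smoothed version of the distribution that the competitor assigns
to the distance between $y$ and $x$. In part~(c), if $d$ and the
largest value of $\Dbar$ are fixed, then
$\Pi=\ln\ln\min(N_0,N)+O(1)$ as both sample sizes grow. A doubly
logarithmic cost, like that of the mixture in~\cite{Reznik26b}, is
thus necessary for every method in this model.

\section{Discussion}
\label{sec:discussion}

Under long-run log-loss, the choice among borrowing methods reduces to
the choice of one measure $\nu$. Any trade-off between gain under
compatibility and protection under conflict that some method offers
is also offered by a power prior, to within one bit. When the
heterogeneity is priced linearly, the measure can be concentrated on
one exponent, given by the harmonic law.

The results have limits. The general theorem concerns a current study
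that is large relative to the historical one; a statement at finite
$N$ is proved only for normal data with proportional designs. The
measure $\nu$ depends on the method to be matched, it may couple
$\theta$ and $a$, and it is obtained from a convex program, not from a
formula. We do not claim that the normalized power prior with a
prescribed initial prior is complete in every model. Finally, the
criterion is predictive, and nothing is asserted about type~I error or
interval coverage.

\appendix

\section{Proof of Lemma~\ref{lem:reduce}}
\label{app:reduce}

For a method $Q$, put
\[
r_N(\theta,x)=\KL{F_\theta^N}{Q_N(\cdot\mid x)}-R_N^0(\theta),
\qquad f_N=e^{-r_N}.
\]
Let $q_N$ be the density, with respect to $M^N$, of the absolutely
continuous part of $Q_N(\cdot\mid x)$. By (C.3), $F^N_\theta\ll M^N$
and $r_N=-\int\ln q_N\,dF^N_\theta$ for almost every $\theta$.
Jensen's inequality gives
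\begin{equation}
\label{eq:kraft}
\int f_N(\theta,x)\,\pi_0(d\theta)\le\int q_N\,dM^N\le1
\qquad\text{for every }x.
\end{equation}

\emph{Part (a).} Any sequence of nonnegative measurable functions has
finite convex combinations of its tails that converge almost
everywhere in $[0,\infty]$ \cite[Lemma~A1.1]{DS94}. Choose
$\tilde f_n\in\operatorname{conv}\{f_N:N\ge n\}$ converging
$\pi_0\otimes\mu$-almost everywhere to $\tilde f$. By Fatou's lemma
and~\eqref{eq:kraft}, $\int\tilde f\,d\pi_0\le1$ for almost every $x$.
Put $f=\tilde f+\eta$.

Fix $\theta$ for which $\tilde f_n\to\tilde f<\infty$ for almost every
$x$. Write $\ell=-\ln f$ and $\ell_n=-\ln(\tilde f_n+\eta)$. We claim
that
\begin{equation}
\label{eq:lsc}
\E_P\,\ell\le\cR_Q(\theta,\Delta)
\qquad\text{if $\KL{P}{P_\theta}<\Delta$ and $\ell\in L^1(P)$.}
\end{equation}
By Egorov's theorem there are sets $C_k$ with $P(C_k)\to1$ on each of
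which $\ell_n\to\ell$ uniformly. The conditional laws
$P_k=P(\cdot\mid C_k)$ satisfy
$\KL{P_k}{P_\theta}\to\KL{P}{P_\theta}$, so they lie in the ball of
radius $\Delta$ for large $k$. By convexity, $\ell_n$ is at most a
convex combination of the $r_N$ with $N\ge n$. Hence
\[
\E_{P_k}\ell=\lim_n\E_{P_k}\ell_n
\le\limsup_N\E_{P_k}r_N\le\cR_Q(\theta,\Delta).
\]
Letting $k\to\infty$ proves~\eqref{eq:lsc}.

Now let $P^{(\rho)}\propto e^{\rho\ell}P_\theta$ and
$\delta(\rho)=\KL{P^{(\rho)}}{P_\theta}$. The function $\ell$ is finite
and bounded above. By dominated convergence, $\ell\in L^1(P^{(\rho)})$,
$\delta$ is continuous, and $\delta(0+)=0$. Moreover,
\[
\frac{\Delta+\ln\E_\theta e^{\rho\ell}}{\rho}
=\E_{P^{(\rho)}}\ell+\frac{\Delta-\delta(\rho)}{\rho}.
\]
Let $\rho$ increase to
$\inf\{\rho:\delta(\rho)\ge\Delta\}\in(0,\infty]$. The first term on
the right is at most $\cR_Q(\theta,\Delta)$ by~\eqref{eq:lsc}, and the
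second tends to zero. Thus $\cE_f\le\cR_Q$.

\emph{Part (b).} Let $r_N$ and $q_N$ now refer to $Q'$. For fixed $x$,
$q_N$ is the conditional expectation of $g(\theta,x)$ given
$y_1,\dots,y_N$, when $\theta\sim\pi_0$. By martingale convergence and
(C.2), $q_N\to g(\theta,x)$ almost surely. Since $q_N\ge\eta$, Fatou's
lemma and Fubini's theorem give
\begin{equation}
\label{eq:pointwise}
r_N\le-\ln\eta,\qquad\limsup_N r_N\le-\ln g
\qquad\text{for almost every }(\theta,x).
\end{equation}
The reverse Fatou lemma then gives
$\limsup_N\E_\theta e^{\rho r_N}\le\E_\theta g^{-\rho}$ for every
$\rho>0$. Every $P$ in the ball satisfies
$\E_P r_N\le\rho^{-1}(\Delta+\ln\E_\theta e^{\rho r_N})$. Take the
supremum over $P$, the limit in $N$, and the infimum over $\rho$.
\qed

\section{Proof of Lemma~\ref{lem:shape}}
\label{app:shape}

Enumerate $\Gamma$ as $\rho_1,\rho_2,\dots$. Let $\cG_n$ be the set of
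measurable $g\ge0$ that satisfy~\eqref{eq:moments} for
$\rho_1,\dots,\rho_n$. Write $m_g(x)=\int g\,d\pi_0$ and
\[
J(g)=\int\Phi(m_g)\,d\mu,
\qquad
\Phi(m)=\begin{cases}1/(t-m),&0\le m<t,\\ \infty,&m\ge t.\end{cases}
\]
Let $J_n=\inf_{\cG_n}J$. This sequence is nondecreasing and bounded by
$J(f)<\infty$.

\emph{Step 1: minimizers.} Let $g,g'\in\cG_n$ have finite $J$. By the
Cauchy--Schwarz inequality, $\sqrt{gg'}\in\cG_n$. Also
\[
m_{\sqrt{gg'}}=\tfrac12(m_g+m_{g'})
-\tfrac12\int(\sqrt g-\sqrt{g'})^2\,d\pi_0.
\]
Since $\Phi$ is convex and $\Phi'\ge t^{-2}$, it follows that
\begin{equation}
\label{eq:cauchy}
\frac1{2t^2}\,\bigl\|\sqrt g-\sqrt{g'}\bigr\|^2_{L^2(\pi_0\otimes\mu)}
\le\frac{J(g)+J(g')}2-J_n.
\end{equation}
A minimizing sequence therefore converges in $L^1(\pi_0\otimes\mu)$.
Along a subsequence, both the functions and their masses converge
almost everywhere. By Fatou's lemma the limit $g_n$ belongs to $\cG_n$
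and minimizes $J$ there. Almost everywhere we have $m_{g_n}<t$ and
$0<g_n<\infty$; positivity follows from~\eqref{eq:moments} and (C.1).
Put $c_n=\Phi'(m_{g_n})$.

\emph{Step 2: first-order conditions.} Fix $n$. For an integer $k$, let
\[
B_k=\{(\theta,x):\ 1/k\le g_n(\theta,x)\le k,\ \ m_{g_n}(x)\le t-1/k\}.
\]
Let $\Xi$ be the countable set of rational-valued simple functions of
$x$ over a countable generating algebra. For $\xi\in\Xi$, define
\[
A_0(\theta,\xi)=\int c_ng_n\,\xi\,1_{B_k}\,d\mu,
\qquad
A_j(\theta,\xi)=-\int g_n^{-\rho_j}L\,\xi\,1_{B_k}\,d\mu
\quad(1\le j\le n).
\]
Suppose that for some $\xi$ all $n+1$ numbers are negative on a set of
$\theta$ of positive measure. Then they are all at most $-\delta<0$ on
a set $C$ of positive measure. Consider
\[
g_n\bigl(1+\tau\,\xi(x)\,1_C(\theta)\,1_{B_k}(\theta,x)\bigr),
\qquad\tau>0\text{ small}.
\]
For $\theta\in C$, the $j$th moment changes by
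$\tau\rho_jA_j+O(\tau^2)$. The remainder is uniform in $\theta$,
because $\xi$, $g_n$, and $1/g_n$ are bounded on $B_k$ and
$\int L\,d\mu=1$. So the perturbed function is in $\cG_n$. Its mass
changes by $O(\tau)$, and only at points where $m_{g_n}\le t-1/k$.
Hence $J$ changes by $\tau\int_CA_0\,d\pi_0+O(\tau^2)<0$, which is
impossible.

Thus, for almost every $\theta$ and every $k$, the closure of
$\{(A_0,\dots,A_n)(\theta,\xi):\xi\in\Xi\}$ is a linear subspace that
misses the open negative orthant. By separation, some probability
vector $(w_0,\dots,w_n)$ is orthogonal to it. This means that
\begin{equation}
\label{eq:foc}
w_0\,c_ng_n=L\sum_{j=1}^nw_j\,g_n^{-\rho_j}
\end{equation}
for almost every $x$ with $(\theta,x)\in B_k$. The sets $B_k$ increase
to a set of full measure. Taking a limit point of the vectors $w$ as
$k\to\infty$, we get~\eqref{eq:foc} for almost every $x$, with $w$
depending only on $\theta$. Since $c_n$, $g_n$, and $L$ are positive,
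$w_0>0$ and some other $w_j>0$.

With $u=\ln(L/c_n)$ and $z=\ln g_n$, equation~\eqref{eq:foc} reads
\[
u=-\ln\sum_{j=1}^n\frac{w_j}{w_0}\,e^{-(1+\rho_j)z}.
\]
The right side is a concave function of $z$ with slopes greater than
one. Its inverse $h_{n,\theta}$ is therefore defined on $\mathbb R$
and convex, with slopes in $(0,1)$. If $n=1$ it is affine with slope
$1/(1+\rho_1)$. This proves the lemma for finite $\Gamma$.

\emph{Step 3: the limit.} For $n'>n$, apply~\eqref{eq:cauchy} to $g_n$
and $g_{n'}$. The right side is $(J_{n'}-J_n)/2$, which tends to zero.
Along a subsequence, therefore, $g_n\to g$ and $m_{g_n}\to m_g$ almost
everywhere. By Fatou's lemma, $g$ satisfies~\eqref{eq:moments} and
$J(g)\le J(f)$. So $0<g<\infty$, $m_g<t$, and
$c_n\to c=\Phi'(m_g)\in(0,\infty)$ almost everywhere.

For almost every $\theta$, both $\ln(L/c_n)$ and
$h_{n,\theta}(\ln(L/c_n))=\ln g_n$ have finite limits at almost every
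$x$. The $1$-Lipschitz functions $h_{n,\theta}$ are then locally
bounded. By the Arzel\`a--Ascoli theorem, a subsequence converges
locally uniformly to a convex $h_\theta$ with slopes in $[0,1]$. This
limit satisfies~\eqref{eq:shape}. \qed

\section{Proof of Lemma~\ref{lem:two}}
\label{app:two}

\emph{Part (a).} Take points $u_1<\dots<u_n$ and subgradients $a_j$ of
$h$ at $u_j$. Define
\[
k_j(u)=\exp\{h(u_j)+a_j(u-u_j)-h(u)\}.
\]
By convexity of $h$, the function $k_j$ equals one at $u_j$, is
nondecreasing to the left of $u_j$, and is nonincreasing to the right.
By Brouwer's theorem, the map of $[0,1]^n$ into itself given by
\[
z_i\ \longmapsto\ \Bigl(1-\sum_{j\ne i}z_jk_j(u_i)\Bigr)_+
\]
has a fixed point $z$. Put $U=\sum_jz_jk_j$. Then $U(u_i)\ge1$ for all
$i$, with equality when $z_i>0$.

Fix any real $u$. If some $u_j\le u$ has $z_j>0$, let $u_i$ be the
largest such point. Then
\[
\sum_{j:\,u_j\le u}z_jk_j(u)\le\sum_{j\le i}z_jk_j(u_i)\le U(u_i)=1.
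\]
The terms with $u_j>u$ are bounded in the same way. Hence $U\le2$
everywhere.

Now $Ue^h$ is the Laplace transform of a measure on $[0,1]$, of mass
at most $2e^{h(0)}$. Let the grids increase to the rationals, and take
a weak limit point of these measures. It satisfies the upper bound
everywhere and the lower bound on the rationals, hence everywhere by
continuity.

\emph{Part (b).} The finite measures on $[0,1]$ form a Polish space.
The set of pairs $(\theta,\nu')$ such that
\[
g\le\int(L/c)^a\,\nu'(da)\le2g\qquad\text{for almost every }x
\]
is Borel. By part~(a), its section at almost every $\theta$ is
nonempty. The Jankov--von Neumann theorem
\cite[Theorem~18.1]{Kechris95} gives a universally measurable
selection $\nu_\theta$, which can be made Borel by a change on a null
set. Put
\[
\nu(d\theta,da)=\pi_0(d\theta)\,
\frac{(\nu_\theta+\eta\,\delta_0)(da)}{2t+\eta},
\]
where $\delta_0$ is the point mass at $a=0$. The
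measure~\eqref{eq:cpp} then has mass at most one, and its
$\theta$-marginal has density at least $(g+\eta)/(2t+\eta)$.

If $\nu$ is carried by $a=0$, normalize it. Otherwise the mass is
finite and continuous in $c$, and it increases strictly to infinity as
$c\downarrow0$. Decrease $c(x)$ until the mass is one. In either case
the density does not decrease. \qed

\section{Sharpness in Theorem~\ref{thm:main}}
\label{app:sharp}

Fix $\kappa<\ln2$, and let $T\to\infty$. Put
$n=\lceil Te^{T^4}\rceil$ and $K=T\ln n$. The historical datum is
$x\in\{1,\dots,n\}$. The parameter $\theta=(i,j,k)$ is an ordered
triple of distinct points of this set, and $\pi_0$ is uniform. Let
$u(\theta,x)$ equal $-T$, $T$, and $T^4$ at $x=i$, $j$, and $k$
respectively, and zero elsewhere. Let $P_\theta(x)=e^{Ku(\theta,x)}/Z$,
where $Z$ does not depend on $\theta$. The first current observation
reveals $\theta$. A prior with density $g$ then has $r_N=-\ln g$ for
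all $N$.

Let $Q$ come from the prior with density
\[
f=e^{u_+}/C,\qquad C=(n-2+e^T+e^{T^4})/n\to1.
\]
Fix $(\theta,x)$ and let $\Delta=-\ln P_\theta(x)$. The entropy of any
$P$ is at most $\ln n$, so $\KL{P}{P_\theta}\le\Delta$ implies
$\E_Pu\ge u(\theta,x)-1/T$. By Jensen's inequality,
\[
\cR_Q(\theta,\Delta)\le\ln C-u_+(\theta,x)+1/T.
\]
Suppose that a calibrated power prior with density $g$ has profile at
most $\cR_Q+\kappa$. The point mass at $x$ lies in the ball of radius
$\Delta$. Therefore
\begin{equation}
\label{eq:lowerg}
g(\theta,x)\ge\beta\,e^{u_+(\theta,x)}\quad\text{for all }(\theta,x),
\qquad \beta=e^{-\kappa-1/T}/C\to e^{-\kappa}.
\end{equation}

By~\eqref{eq:cpp}, we can write
\[
g(\theta,x)=\Psi_\theta(u(\theta,x)-s_x),
\qquad
\Psi_\theta(z)=\int_{[0,K]}e^{bz}\,\sigma_\theta(db),
\]
for some measures $\sigma_\theta$ and numbers $s_x$. After relabeling
and shifting, assume $s_x\ge s_1=0$. Since $\Psi_\theta$ is
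nondecreasing,~\eqref{eq:lowerg} gives
\begin{equation}
\label{eq:twosides}
\Psi_\theta(-T)\ge\beta,\qquad\Psi_\theta(T)\ge\beta e^T .
\end{equation}

Draw $\theta$ from $\pi_0$, so that $\E g(\theta,x)=1$ for each fixed
$x$. With probability $1-3/n$ we have $u(\theta,1)=0$, and then
$g(\theta,1)=\Psi_\theta(0)$. If in addition $s_j>T$, then
$g(\theta,1)\ge g(\theta,j)\ge\beta e^T$. By Markov's inequality,
$s_j>T$ has probability $o(1)$. The same is true of $s_k>T$, since $j$
and $k$ have the same law. Also
$\E g(\theta,k)\le\sum_x\E g(\theta,x)=n$. So, with probability
$1-o(1)$, we have $g(\theta,1)=\Psi_\theta(0)$ and
\[
\Psi_\theta(T^4-T)\le g(\theta,k)\le Tn\le2T^2e^{T^4}.
\]
On this event,
\[
\int_{b>1+T^{-2}}e^{(b-1)T}\,\sigma_\theta(db)
\le e^{-(1+T^{-2})(T^4-2T)-T}\,\Psi_\theta(T^4-T)
\le2T^2e^{T-T^2+2/T}=o(1).
\]
For $0\le b\le1+T^{-2}$, convexity gives
$e^{-bT}+e^{(b-1)T}\le e^{1/T}+e^{-T}$. For larger $b$,
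$e^{-bT}\le e^{-T}$. Combining these bounds with~\eqref{eq:twosides},
\[
2\beta\le\Psi_\theta(-T)+e^{-T}\Psi_\theta(T)
\le(e^{1/T}+e^{-T})\,g(\theta,1)+o(1).
\]
Taking expectations over the event gives $2e^{-\kappa}\le1+o(1)$. This
is false for large $T$. \qed

\section{Proof of Theorem~\ref{thm:shift}}
\label{app:shift}

Put $g(\theta,x)=\exp\{-B(\theta,\ln[\hat L(x)/L(\theta\mid x)])\}$.
Fix $x$ and apply the hypothesis to $P=\hat P_x$. By~\eqref{eq:fit} and
Jensen's inequality, in the notation of Appendix~\ref{app:reduce},
\[
g(\theta,x)\le\liminf_N\exp\{-\E_{\hat P_x}r_N(\theta,\cdot)\}
\le\liminf_N\E_{\hat P_x}f_N(\theta,\cdot).
\]
Fatou's lemma and~\eqref{eq:kraft} give $\int g\,d\pi_0\le1$.

The function $g$ has envelope form. Take $c=\hat L$ and
$h_\theta(u)=-B(\theta,-u)$ for $u\le0$, continued with slope one.
Lemma~\ref{lem:two}(b) gives a calibrated power prior with density at
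least $(g+\eta)/(2+\eta)$. By~\eqref{eq:pointwise}, the reverse Fatou
lemma, and the concavity of $B$, its limiting excess risk under $P$ is
at most
\[
B\Bigl(\theta,\ \E_P\ln\frac{\hat L(x)}{L(\theta\mid x)}\Bigr)
+\ln(2+\eta).
\]
The expectation equals $\KL{P}{P_\theta}+\omega(P)$. \qed

\section{Proof of Theorem~\ref{thm:normal}}
\label{app:normal}

Write $v=v(\Delta)$, $s=v+\sigma^2$,
$W^\circ(\Delta)=\frac d2\ln(s/\sigma^2)$, and
$k(z)=\frac d2(z-1-\ln z)$. The power prior with exponent $a$ predicts
$y\sim\cN(x,s'I)$, where $s'=1/a+\sigma^2$. A normalized power prior
thus corresponds to a distribution $H$ of $s'$ on
$[1+\sigma^2,\infty)$.

\emph{An upper bound.} The normal law maximizes entropy at a given
second moment, so $\KL{P}{P_\theta}\ge k(\E_P|x-\theta|^2/d)$. Hence
$\E_P|x-\theta|^2\le dv$ throughout the ball. The risk of
$\cN(x,s'I)$ is therefore at most
\[
\frac d2\Bigl[\ln\frac{s'}{\sigma^2}-1+\frac s{s'}\Bigr]
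=W^\circ(\Delta)+k(s/s').
\]
By Jensen's inequality, the mixture $Q_H$ satisfies, for every
distribution $H'$ of $s'$,
\begin{equation}
\label{eq:upper}
W_{Q_H}(\Delta)\le W^\circ(\Delta)+\int k(s/s')\,H'(ds')+\KL{H'}{H}.
\end{equation}

\emph{A lower bound.} We show that for every $Q$ there is a
probability $q$ on $\mathbb R^d\setminus\{0\}$ with
\begin{equation}
\label{eq:lower}
W_Q(\Delta)\ge W^\circ(\Delta)+\KL{\cN(0,sI)}{q}
\qquad\text{for all }\Delta.
\end{equation}
This is a Hunt--Stein averaging argument, as in~\cite{LB04}. Let $q_U$
be the law of $y-x$ when $x$ is uniform on the ball $|x|\le U$ and
$y\sim Q(\cdot\mid x)$. The law $P=\cN(\theta,vI)$ has
$\KL{P}{P_\theta}=\Delta$. Integrate its risk over
$|\theta|\le U+U'$, and keep only the part where $|x|\le U$ and
$z=\theta-x$ has $|z|\le U'$. Nonnegativity and convexity of the
divergence give
\[
\int_{|z|\le U'}\KL{\cN(z,\sigma^2I)}{q_U}\;\cN(0,vI)(dz)
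\le(1+U'/U)^d\,W_Q(\Delta).
\]
Let $q$ be a weak limit point of $q_U$, as $U\to\infty$, on the
one-point compactification of $\mathbb R^d$. Use lower semicontinuity
and Fatou's lemma, and then let $U'\to\infty$. We obtain
\[
W_Q(\Delta)\ge\int\KL{\cN(z,\sigma^2I)}{q}\;\cN(0,vI)(dz)
=W^\circ(\Delta)+\KL{\cN(0,sI)}{q}.
\]
Any mass of $q$ at zero or infinity can be moved elsewhere without
increasing the divergence. This proves~\eqref{eq:lower}.

\emph{Part (a).} Combine~\eqref{eq:lower} with~\eqref{eq:upper} for
$H=H'=\delta_s$. In particular $W^*=W^\circ$.

\emph{Part (b).} Let $m$ and $\gamma$ be the mean and variance of
$\ln\chi^2_d$. The variance is the trigamma value $\psi'(d/2)$, so
$\gamma\le2/d+4/d^2$. Put $\tau^2=2/d$. Let $H$ be the law of $s'$ when
\[
w\sim q,\qquad
\ln s'\mid w\ \sim\ \cN(\ln|w|^2-m+\tau^2/2,\ \tau^2+\gamma).
\]
It does not depend on $\Delta$. Let $H'$ be the law under which
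$\ln s'\sim\cN(\ln s+\tau^2/2,\tau^2)$. Then
$\int k(s/s')\,dH'=d\tau^2/4=1/2$.

Compare the joint law of $(w,s')$ above with the product
$\cN(0,sI)\otimes H'$. Under the product,
$\ln|w|^2-m-\ln s$ has mean zero and variance $\gamma$. Data
processing and the chain rule give
\[
\KL{H'}{H}\le\KL{\cN(0,sI)}{q}+\frac12\ln\Bigl(1+\frac\gamma{\tau^2}\Bigr)
\le\KL{\cN(0,sI)}{q}+\frac12\ln\Bigl(2+\frac2d\Bigr).
\]
Replace $s'$ by $\max(s',1+\sigma^2)$ under both $H$ and $H'$. Since
$s\ge1+\sigma^2$, this increases neither term
in~\eqref{eq:upper}. Part~(b) now follows from~\eqref{eq:upper}
and~\eqref{eq:lower}.

\emph{Part (c).} As $\Delta$ ranges over $[0,\Delta_{\max}]$, $\ln s$
ranges over an interval of length $\Lambda$. Let $H$ be uniform on the
points $s_{\max}e^{-j/\sqrt d}$, for integers
$0\le j\le\sqrt d\,\Lambda$. Each $s$ has a grid point $s'$ with
$0\le\ln(s'/s)\le1/\sqrt d$, and then $k(s/s')\le1/4$. Taking
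$H'=\delta_{s'}$ in~\eqref{eq:upper} gives the upper bound. Since
$s'=N_0(1/E+1/N)$, this is the stated hyperprior.

For the lower bound, let $\ln s$ be uniform on its interval and let
$w\mid s\sim\cN(0,sI)$. By~\eqref{eq:lower}, $\Pi$ is at least the
mutual information between $s$ and $w$. Now $\ln|w|^2$ is the sum of
$\ln s$ and an independent $\ln\chi_d^2$. The entropy power inequality
and the normal bound on the entropy of $\ln\chi_d^2$ give
\[
\Pi\ge\frac12\ln\Bigl(1+\frac{\Lambda^2}{2\pi e\gamma}\Bigr)
\ge\frac12\ln\Bigl(1+\frac{d\Lambda^2}{103}\Bigr)
\ge\ln(1+\sqrt d\,\Lambda)-\frac12\ln104 .
\]
The second step uses $\gamma\le6/d$, and the third is the
Cauchy--Schwarz inequality. Finally, $\frac12\ln104<2.4$. \qed

\end{document}
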